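# Minimax Budgeted Deferral: Experts, Prices and the Geometry of the Surrogate Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a deferral system means paying experts for their answers on training examples. DeSalvo, Mohri, Mohri and Zhong (2025) showed that one query per example suffices. Their excess error is linear in the number $n$ of experts, and their query bound involves a disagreement coefficient and a slope asymmetry. We determine the optimal rates in their model. One algorithm, told neither the best-in-class loss $\beta$ nor the experts' prices, attains the minimax leading term for both the number of examples and the total price paid. Both terms are governed by a weighted Euclidean diameter of the surrogate loss. For generalized cross-entropy with a fixed exponent $\alpha$, $N$ routers and $\tau=\min\{1,2\alpha\}$, excess error $\epsilon$ takes order $n^{1-\tau}\beta\log N/\epsilon^2$ examples and $n^{1-\tau}\beta^{1+\tau}\log N/\epsilon^2$ queries. Thus $n$ leaves the leading terms exactly when $\alpha\ge1/2$. The lower-order terms are optimal up to logarithmic factors.

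## 1. Introduction

A deferral system sends each input to one of several experts, such as specialists or large pre-trained models. To learn where to send an input, it must find out which experts answer correctly, and each such observation has a price.

DeSalvo et al. (2025) formalized this problem as *budgeted deferral*. For $n$ experts and $N$ routers, their algorithm makes at most one query per round. After $T$ rounds, with probability $1-\delta$, its excess surrogate error and expected number of queries are

$$
O\Big(n\sqrt{\log(NT/\delta)/T}\Big)\quad\text{and}\quad
4\theta K_\ell\Big(\mathcal E^*T+O\big(n\sqrt{T\log(NT/\delta)}\big)\Big).\tag{1}
$$

Here $\mathcal E^*$ is the best-in-class loss, $\theta$ is a disagreement coefficient, and $K_\ell$ is the slope asymmetry of the loss.

Which of the factors $n$, $\theta$ and $K_\ell$ are necessary? Does the answer depend on the surrogate? Should the learner behave differently when some experts charge more than others? We answer these questions with matching upper and lower bounds.

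**Contributions.** Section 3 gives a new algorithm for the same protocol. Section 4 replaces the factor $n$ in the generalization bound by $\sqrt{\kappa\mathcal E^*}$, where $\kappa\le n$ depends on the loss. Section 5 bounds the label complexity under arbitrary prices, without requiring $\theta$ or $K_\ell$ to be finite. Section 6 proves lower bounds, and Section 7 evaluates the rates for standard losses.

The table lists the coefficient of $1/\epsilon^2$ needed for excess error $\epsilon$, with $\beta=\mathcal E^*$ and the logarithmic complexity factor omitted. The last three rows are minimax optimal for fixed $\alpha$.

| Result | Rounds | Queries |
|---|---|---|
| DeSalvo et al., Sections 4–5 | $n^2$ | $\theta K_\ell n^2\beta$ |
| DeSalvo et al., Appendix F | $\theta K_\ell n^3\beta$ | $\theta^2K_\ell^2n^4\beta^2$ |
| This paper, any bounded loss | $n\beta$ | $n\beta\min\{1,\theta K_\ell\beta\}$ |
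| Logistic loss | $n\beta$ | $n\beta$ |
| Generalized cross-entropy, $\alpha<1/2$ | $n^{1-2\alpha}\beta$ | $n^{1-2\alpha}\beta^{1+2\alpha}$ |
| The same with $\alpha\ge1/2$, and zero-one loss | $\beta$ | $\beta^2$ |

**Novelty.** The earlier algorithm picks an expert uniformly and then decides whether to query it. We query each expert according to the variance of its loss component under a distribution over routers. We also estimate only the deviation from the guess that the favored expert alone is correct. The lower bound makes the information in each query proportional to its price, which shows that this one rule is optimal for every price vector.

**Related Work.** Two recent results are closest. Hanneke (2025) removed the disagreement coefficient from the leading term $\beta^2/\epsilon^2$ of agnostic binary active learning. Erez et al. (2026) proved the sample complexity $\widetilde O((s/\epsilon^2+n/\epsilon)\log(N/\delta))$ for contextual bandits with $s$-sparse rewards, observing a reward in every round. For finite classes and binary rewards, our zero-one case strengthens both leading terms in a single run. It replaces $s$ by a quantity $\beta\le s$, and it attains $\beta^2/\epsilon^2$ from single-expert queries for any $n$. Those papers also treat infinite classes, which we do not. Neither gives the dependence on surrogates or prices. Krishnamurthy et al. (2017) query individual costs under a well-specified regression model. Reid et al. (2024) and Montreuil et al. (2026) study the regret of online deferral under parametric assumptions.

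Several ingredients are borrowed. Pruning with range-based queries follows Beygelzimer et al. (2009) and DeSalvo et al. (2025). Sampling whole labels by variance appears in van der Hoeven et al. (2022) and, with an additive floor, in Castro et al. (2023). Our estimator is doubly robust (Dudík et al., 2011). Our weight update is a variant of Prod (Cesa-Bianchi et al., 2007), and our final selection uses logarithmic smoothing (Sakhi et al., 2024). Priced observations were studied by Seldin et al. (2014). Confining noise to a small region in a lower bound goes back to Kääriäinen (2006).

## 2. Two-stage deferral framework

Examples $(x,y,\mathbf c)$ are drawn i.i.d., with cost vector $\mathbf c\in\{0,1\}^n$ and $n\ge2$. Write $a_k=1-c_k$ for the indicator that expert $k$ is correct. In each round the learner sees $(x,y)$ and may query at most one $a_k$.

The class $\mathcal R$ contains $N\ge2$ routers. For a multiclass loss $\ell(r,x,k)\in[0,1]$, the surrogate of Mao et al. (2023a) and its expectation are

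$$
\mathsf L(r,x,a)=\sum_{k=1}^n a_k\,\ell(r,x,k),\qquad \mathcal E(r)=\mathbb E[\mathsf L(r,x,a)].
$$

Let $r^*\in\mathcal R$ attain the minimum $\mathcal E^*$. For a distribution $w$ on $\mathcal R$, put $\mathcal E(w)=\sum_rw(r)\mathcal E(r)$. Throughout, $\beta\in[\mathcal E^*,n]$ is any upper bound on $\mathcal E^*$. It is used only in the analysis.

As in the label complexity analysis of DeSalvo et al., we assume that some expert is always correct, that is, $a\ne0$. Appendix D removes this assumption and treats single-stage deferral.

A query to expert $k$ has price $\pi_k\ge0$, normalized so that $\max_k\pi_k=1$. The *bill* is the total price paid. For $\pi=\mathbf 1$ it is the number of queries. The letters $C$ and $c$ denote positive absolute constants.

## 3. Budgeted deferral algorithm

For $U\subseteq\mathcal R$ and an input $x$, define

$$
\underline\ell_k=\min_{r\in U}\ell(r,x,k),\qquad p_k=p_k(U,x)=\max_{r\in U}\ell(r,x,k)-\underline\ell_k .
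$$

The algorithm works in epochs. Each epoch discards clearly poor routers and then tries to certify one of the survivors. A success halves the target error, and a failure doubles a sampling intensity $\rho$.

**Algorithm 1.** The inputs are $\delta\in(0,1)$ and the constant $\kappa$ of Section 4. Start with $\mathcal R_0=\mathcal R$, $\epsilon_0=n$, $\rho_0=1$ and any current router. For $i=0,1,\dots$, let $d_i=\lceil\log(20N(i+1)^2/\delta)\rceil$ and do the following.

1. For $nd_i/\epsilon_i$ rounds, query expert $k$ with probability $p_k/n$, computed for $U=\mathcal R_i$. Let $Y(r)$ be the sum of $a_k(\ell(r,x,k)-\underline\ell_k)/p_k$ over these queries. Set
$$\mathcal R_{i+1}=\{r\in\mathcal R_i:\ Y(r)\le4\min\nolimits_{r'\in\mathcal R_i}Y(r')+5d_i\}.$$
2. Compute $(\hat r,W)=\text{Select}(\mathcal R_{i+1},\epsilon_i,\rho_i,d_i)$.
3. If $W\le2d_i$, *accept*: make $\hat r$ the current router, with *certificate* $6\epsilon_i$, and set $(\epsilon_{i+1},\rho_{i+1})=(\epsilon_i/2,\rho_i)$. Otherwise *reject*: set $(\epsilon_{i+1},\rho_{i+1})=(\epsilon_i,2\rho_i)$.

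The algorithm needs neither the horizon, nor $\mathcal E^*$, nor the prices. Each round takes $O(nN)$ arithmetic operations.

## 4. Sampling Strategy and Generalization Guarantees

Fix $x$ and a distribution $w$ on routers. Let $\mu_k$ and $\sigma_k^2$ be the mean and variance of $\ell(r,x,k)$ for $r\sim w$, and let $\hat k$ minimize $\mu_k$. Put $m_k=\mu_k$ for $k\ne\hat k$ and $m_{\hat k}=\min_{j\ne\hat k}\mu_j$. With $0/0=0$, define

$$
\Gamma_k(w,x)=\sigma_k^2/m_k .
$$

Let $\kappa\in[1,n]$ satisfy $\sum_k\Gamma_k(w,x)\le\kappa$ for all $w$ and $x$. The choice $\kappa=n$ is always valid. Lemma 2 gives smaller values that depend only on the loss.

**Algorithm 2: Select$(U,\epsilon,\rho,d)$.** Let $M=\lceil d(\rho\kappa+4n)/\epsilon\rceil$ and $\eta=d/(M\epsilon)$. Let $w_1$ be uniform on $U$. In round $t=1,\dots,2M$, compute the quantities above from $(w_t,x_t)$ and query expert $k$ with probability

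$$
q_k=\eta\,(\rho\,\Gamma_k+4p_k).
$$

These probabilities sum to at most one. With $b_k=1_{k=\hat k}$, form

$$
g_t(r)=\sum_k\Big(b_k+1_{k\text{ queried}}\,\frac{a_k-b_k}{q_k}\Big)\big(\ell(r,x_t,k)-\mu_k\big),\qquad
\psi_t=\sum_rw_t(r)g_t(r)^2 .
$$

- In the first $M$ rounds, the weights follow $w_{t+1}(r)\propto w_t(r)/(1+\eta g_t(r))$.
- In the last $M$ rounds, they are fixed at $\bar w=\frac1M\sum_{t\le M}w_t$.

Return $\hat r\in\arg\max_{r\in U}\sum_{t>M}\log(1-\eta g_t(r))$ and $W=\eta^2\sum_{t\le2M}\psi_t$.

Let $T_\epsilon$ be the first round at which Algorithm 1 issues a certificate of at most $\epsilon$. Put $d(\epsilon)=\log\big(N\log(4n/\epsilon)/\delta\big)$.

**Theorem 1 (Generalization Bound).** *With probability at least $1-\delta$, every certificate bounds the excess error of its router, and for all $\epsilon\in(0,n]$,*

$$
T_\epsilon\le C\,d(\epsilon)\Big(\frac{\kappa\beta}{\epsilon^2}+\frac{n\log(2n)}{\epsilon}\Big).
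$$

*On the same event, for every $T\ge1$, the current router $r_T$ satisfies*

$$
\mathcal E(r_T)-\mathcal E^*\le C\bigg(\sqrt{\frac{\kappa\,\mathcal E^*\,d(1/T)}{T}}+\frac{n\log(2n)\,d(1/T)}{T}\bigg).
$$

The proof is in Appendix A. Under the earlier normalization $\mathsf L\le1$, this improves the first bound in (1) by a factor of order at least $\sqrt n$ whenever that bound is nontrivial.

## 5. Label Complexity

We measure separately the variance and the range of the loss over good routers.

**Definition (Variance and range coefficients).** Let $\mathcal R(u)=\{r\in\mathcal R:\mathcal E(r)\le u\}$, and set

$$
G(u)=\sup_{w\text{ on }\mathcal R(u)}\mathbb E\sum_k\pi_k\Gamma_k(w,x),\qquad
S(u)=\mathbb E\sum_k\pi_k\,p_k(\mathcal R(u),x).
$$

Define $\theta_{\rm var}=\sup_{u\ge\beta+\epsilon}G(u)/u$ and $\theta_{\rm rng}=\sup_{u\ge\beta+\epsilon}S(u)/u$.

The variance coefficient can be bounded from the loss alone. Let $\mathcal V\subseteq[0,1]^n$ contain all loss vectors $\ell(r,x,\cdot)$.

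**Definition (Profile of a loss).** For $v,v'\in\mathcal V$, let $h(v,v')=\min_k(v_k+v'_k)/2$. For $u>0$, with $u/0=\infty$, define

$$
V_\pi(u)=\sup_{v,v'\in\mathcal V}\ \min\Big\{1,\frac{u}{h(v,v')}\Big\}\sum_k\pi_k(v_k-v'_k)^2 .
$$

For $\gamma\in(0,1]$, the loss is *$\gamma$-dominating* if each $v\in\mathcal V$ has at most one coordinate below $\gamma$.

In particular, $V_{\mathbf 1}(1)$ is the squared Euclidean diameter of $\mathcal V$. Any surrogate that upper bounds $\gamma$ times the zero-one loss is $\gamma$-dominating.

**Lemma 2.** *For every loss,*

$$
\theta_{\rm var}\le\theta_{\rm rng}\le\|\pi\|_1\min\{1/(\beta+\epsilon),\ 4\theta K_\ell\}.
$$

*For a $\gamma$-dominating loss, $\sum_k\Gamma_k\le V_{\mathbf 1}(1)/\gamma$, and $\theta_{\rm var}\le2V_\pi(\beta)/(\gamma\beta)$ if $\beta>0$.*

**Theorem 3 (Label Complexity Bound).** *Fix any price vector. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and, for all $\epsilon\in(0,n]$, the bill $Q_\epsilon$ up to round $T_\epsilon$ satisfies*

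$$
Q_\epsilon\le C\,d(\epsilon)\Big(\theta_{\rm var}\frac{\beta^2}{\epsilon^2}+\theta_{\rm rng}\Big(1+\frac\beta\epsilon\Big)\log\frac{4n}\epsilon+1\Big).
$$

*In particular, for a $\gamma$-dominating loss, $\beta>0$ and $\epsilon\le1$,*

$$
Q_\epsilon\le C\,d(\epsilon)\Big(\min\Big\{\frac{V_\pi(\beta)}{\gamma},\|\pi\|_1\Big\}\frac{\beta}{\epsilon^2}+\frac{\|\pi\|_1}{\epsilon}\log\frac{4n}{\epsilon}\Big).\tag{2}
$$

Both proofs are in Appendix A. When $\mathcal E^*=0$, the first bound gives $O(n\theta K_\ell\,d(\epsilon)\log(4n/\epsilon))$ queries. The polylogarithmic realizable guarantee of DeSalvo et al. is therefore retained.

Bound (2) holds for every class and distribution. This matters because $K_\ell$ is infinite as soon as two routers have distinct loss vectors at some input that agree in one coordinate. For $n\ge3$, swapping two unequal scores produces such a pair, even for the logistic loss.

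## 6. Lower Bounds

Fix $\mathcal V$, $\pi$, $N\ge2$, $\beta\in(0,1]$, $\epsilon>0$ and $\delta\le1/4$. Call $(T,Q)$ *achievable* if every class of at most $N$ routers with loss vectors in $\mathcal V$ has a learner with the following property. On every distribution with $a\ne0$ and $\mathcal E^*\le\beta$, with probability at least $1-\delta$, it uses at most $T$ rounds, pays at most $Q$, and returns a member of the class with excess error at most $\epsilon$. The learner may know $\beta$ and $\pi$.

**Theorem 4 (Minimax Lower Bounds).** *Let $(T,Q)$ be achievable, and suppose some vector in $\mathcal V$ has a coordinate at most $\beta/4$.*

*(a) If $\epsilon\le\frac{\beta}{300}\sqrt{V_\pi(\beta)/\|\pi\|_1}$, then $Q\ge c\,V_\pi(\beta)\,\beta\log(N/\delta)/\epsilon^2$.*

*(b) If $\epsilon\le\frac{\beta}{300}\sqrt{V_{\mathbf 1}(1)/n}$, then $T\ge c\,V_{\mathbf 1}(1)\,\beta\log(N/\delta)/\epsilon^2$.*

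*(c) Suppose that, for some $\zeta\in[0,\beta/4]$, $\mathcal V$ contains $v^{(j)}=\mathbf 1-(1-\zeta)e_j$ for every $j$. If $\epsilon\le\beta/32$ and $N\ge n/\epsilon$, then*

$$
Q\ge\frac{c\,\|\pi\|_1\log N}{\epsilon\log(n/\epsilon)},\qquad T\ge\frac{c\,n\log N}{\epsilon\log(n/\epsilon)} .
$$

The proof is in Appendix B. Consider a $\gamma$-dominating loss with $V_{\mathbf 1}(1)\ge1$, and take $\kappa=\min\{n,V_{\mathbf 1}(1)/\gamma\}$. If $N/\delta\ge\log(4n/\epsilon)$, parts (a) and (b) match the leading terms of Theorems 3 and 1 within a factor $C/\gamma$.

When the condition on $\epsilon$ in (a) fails, $V_\pi\le\|\pi\|_1$ gives $V_\pi(\beta)\beta/\epsilon^2\le300\|\pi\|_1/\epsilon$, and likewise for (b). Hence, under the hypotheses of (c) and for $\delta\ge1/N$, both complete upper bounds are optimal within a factor $C\gamma^{-1}\log^2(n/\epsilon)$.

## 7. Comp-Sum Losses

A comp-sum loss (Mao et al., 2023b) has the form $\ell(r,x,k)=\Psi(s_k)$, where $s$ is the softmax vector of $r$ at $x$. We allow $s$ on the boundary of the simplex.

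**Proposition 5.** *Let $u\in(0,1]$.*

*(a) Generalized cross-entropy, $\Psi(z)=1-z^\alpha$ with $\alpha\in(0,1]$, is $(\alpha/2)$-dominating. With $\tau=\min\{1,2\alpha\}$,*

$$
\tfrac12\|\pi\|_{1/(1-\tau)}\,u^\tau\le V_\pi(u)\le6\|\pi\|_{1/(1-\tau)}\,u^\tau .
$$

*(b) For the logistic loss $\Psi(z)=-\log(z)/B$ on $\{s:\min_ks_k\ge e^{-B}\}$, with $B\ge2\log(2n/u)$, we have $\|\pi\|_1/8\le V_\pi(u)\le\|\pi\|_1$.*

*(c) The zero-one loss is $1$-dominating, with $V_{\mathbf 1}(1)=2$ and $u\le V_\pi(u)\le4u$.*

*In each case $\mathcal V$ contains the vectors $v^{(j)}$ of Theorem 4(c), with $\zeta\le u/4$.*

The optimal leading term of the bill thus scales with a norm of the price vector. For the logistic loss this norm is the sum of all prices. For $\alpha\ge1/2$ it is the largest single price.

For the zero-one loss, $\mathsf L$ equals $\|a\|_1-1$ plus the cost of the chosen expert. Our bounds then control the excess *deferral* loss itself.

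The lower bounds concern learners that return a member of $\mathcal R$, as the algorithm of DeSalvo et al. does. If averaging is allowed, a standard curvature argument (Wintenberger, 2017; van der Hoeven et al., 2022) removes the $1/\epsilon^2$ term.

**Proposition 6.** *Let $\lambda\in(0,1]$, and suppose $e^{-\lambda\Psi}$ is concave on an interval containing all softmax values of the routers. With $T$ uniform queries, one can compute an average of the routers' softmax outputs with excess error at most $48n\log(2N/\delta)/(\lambda T)$, with probability at least $1-\delta$.*

This applies with $\lambda=1$ to the logistic loss above, and with $\lambda=1-\alpha$ for $\alpha<1$. For the logistic loss, averaging reaches the accuracy in (1) with $O(\sqrt{T\log(N/\delta)})$ queries on every distribution. Both propositions are proved in Appendix C.

## 8. Conclusion

The profile $V_\pi$ determines both the number of examples and the bill needed to select a router, and one sampling rule is optimal for both at all prices. Closing the factor $1/\gamma$ and the logarithmic gaps in the lower-order terms remains open. So does finding an implementation that avoids enumerating $\mathcal R$.

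## References

- A. Beygelzimer, S. Dasgupta, J. Langford. Importance weighted active learning. ICML, 2009.
- R. Castro, F. Hellström, T. van Erven. Adaptive selective sampling for online prediction with experts. NeurIPS, 2023.
- N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- G. DeSalvo, C. Mohri, M. Mohri, Y. Zhong. Budgeted multiple-expert deferral. arXiv:2510.26706, 2025.
- M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. ICML, 2011.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- S. Hanneke. Agnostic active learning is always better than passive learning. NeurIPS, 2025.
- D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS, 2022.
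- M. Kääriäinen. Active learning in the non-realizable case. ALT, 2006.
- A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, J. Langford. Active learning for cost-sensitive classification. ICML, 2017.
- A. Mao, C. Mohri, M. Mohri, Y. Zhong. Two-stage learning to defer with multiple experts. NeurIPS, 2023a.
- A. Mao, M. Mohri, Y. Zhong. Cross-entropy loss functions: Theoretical analysis and applications. ICML, 2023b.
- Y. Montreuil, A. Carlier, L. X. Ng, W. T. Ooi. A query is not a commitment: Learning to correct expert answers in online deferral. arXiv:2610.07084, 2026.
- M. Reid, T. Sühr, C. Vernade, S. Samadi. Online decision deferral under budget constraints. arXiv:2409.20489, 2024.
- O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. NeurIPS, 2024.
- Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. ICML, 2014.
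- O. Wintenberger. Optimal learning with Bernstein online aggregation. *Machine Learning*, 2017.

## Appendix A. Proofs of the Upper Bounds

Let $X_t\in[0,1]$ be an adapted sequence. Let $Y$ denote its partial sums and $\bar Y$ the partial sums of its conditional means. Each of the inequalities

$$
Y\le2\bar Y+d,\qquad \bar Y\le2Y+2d\tag{3}
$$

holds at all times with probability at least $1-e^{-d}$. This follows from Ville's inequality, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

### A.1 The estimator

**Lemma 7.** *If $w$ is supported on $U$, then $\Gamma_k\le p_k$. In each round of Select with $\rho\ge1$, conditionally on the past, every $r\in U$ satisfies*

$$
\sum_{r'}w_t(r')g_t(r')=0,\qquad|\eta g_t(r)|\le\tfrac12,\qquad\mathbb E[g_t(r)]=\mathcal E(r)-\mathcal E(w_t).\tag{4}
$$

*Moreover, $\eta\,\mathbb E[\psi_t]\le6\,\mathcal E(w_t)/\rho$.*

*Proof.* The first claim follows from

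$$\sigma_k^2\le\mathbb E_{r\sim w}(\ell(r,x,k)-\underline\ell_k)^2\le p_k\mu_k\le p_km_k.$$

The first identity in (4) is the definition of $\mu_k$. Since $|\ell(r,x,k)-\mu_k|\le p_k\le q_k/(4\eta)$ and at most one expert is queried, $|\eta g_t(r)|\le\eta+1/4\le1/2$. The estimate of $a_k$ is unbiased when $q_k>0$. When $q_k=0$, we have $p_k=0$ and its coefficient vanishes. This proves (4).

Next, we claim that

$$
\mu_{\hat k}\le\langle a,\mu\rangle,\qquad\sum_k(a_k-b_k)^2m_k\le2\langle a,\mu\rangle.\tag{5}
$$

The first inequality holds because $a\ne0$. In the second, the terms $k\ne\hat k$ sum to at most $\langle a,\mu\rangle$. The remaining term is nonzero only if $a_{\hat k}=0$. In that case some $j\ne\hat k$ has $a_j=1$, and $m_{\hat k}\le\mu_j\le\langle a,\mu\rangle$.

Finally, use $\sigma_{\hat k}^2\le\mu_{\hat k}$ and $q_k\ge\eta\rho\sigma_k^2/m_k$ to obtain

$$
\mathbb E[\psi_t\mid x,a]\le2\sigma_{\hat k}^2+2\sum_{k:\sigma_k>0}(a_k-b_k)^2\frac{\sigma_k^2}{q_k}\le\Big(2+\frac4{\eta\rho}\Big)\langle a,\mu\rangle .
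$$

Multiply by $\eta$, use $\eta\le1/\rho$, and take expectations. ∎

### A.2 One epoch

**Lemma 8.** *If $r^*\in\mathcal R_i$, then with conditional probability at least $1-2Ne^{-d_i}$,*

$$r^*\in\mathcal R_{i+1}\subseteq\mathcal R(u_i),\qquad\text{where }u_i=20(\beta+\epsilon_i).$$

*Proof.* Write $d=d_i$ and $\Lambda=\mathbb E\sum_ka_k\underline\ell_k\ge0$. Each $Y(r)$ is a sum of variables in $[0,1]$, with total mean $\bar Y(r)=d(\mathcal E(r)-\Lambda)/\epsilon_i$. Suppose (3) holds for all $r\in\mathcal R_i$. For every such $r$,

$$Y(r^*)\le2\bar Y(r^*)+d\le2\bar Y(r)+d\le4Y(r)+5d,$$

so $r^*$ survives. Every survivor $r$ satisfies

$$\bar Y(r)\le2Y(r)+2d\le8Y(r^*)+12d\le16\bar Y(r^*)+20d.$$

Hence $\mathcal E(r)\le16\mathcal E^*+20\epsilon_i\le u_i$. ∎

**Lemma 9.** *Let $r^*\in U\subseteq\mathcal R(u)$. With probability at least $1-3Ne^{-d}$, the output of Select$(U,\epsilon,\rho,d)$ satisfies*

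$$
\mathcal E(\hat r)-\mathcal E^*\le2\epsilon\Big(1+\frac Wd\Big),\qquad W\le d\Big(1+\frac{24u}{\rho\epsilon}\Big).
$$

*Proof.* Split $W=W_1+W_2$ according to the two halves.

*First half.* For $|z|\le1/2$ we have $1/(1+z)\le1-z+2z^2$. By (4), the normalizer of the $t$-th update is therefore at most $e^{2\eta^2\psi_t}$. The weight of $r^*$ starts at $1/|U|\ge1/N$ and is at most one after $M$ updates. Thus

$$\sum_{t\le M}\log(1+\eta g_t(r^*))\ge-\log N-2W_1.$$

By (4), the products of the factors $(1+\eta g_t(r^*))e^{\eta(\mathcal E(w_t)-\mathcal E^*)}$ form a nonnegative supermartingale. Its value at time $M$ is at most $e^d/N$, except with probability $Ne^{-d}$. Combining the two facts gives

$$
\eta M\big(\mathcal E(\bar w)-\mathcal E^*\big)\le d+2W_1.\tag{6}
$$

*Second half.* Let $F(r)=\sum_{t>M}\log(1-\eta g_t(r))$. Since $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, (4) gives

$$F(\hat r)\ge\sum_r\bar w(r)F(r)\ge-W_2.$$

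Given the first half, $\exp\big(F(r)+\eta M(\mathcal E(r)-\mathcal E(\bar w))\big)$ has mean at most one for each $r$. Except with probability $Ne^{-d}$, all these variables are at most $e^d$. Taking $r=\hat r$ yields

$$\eta M\big(\mathcal E(\hat r)-\mathcal E(\bar w)\big)\le d+W_2.$$

Add this to (6) and use $\eta M=d/\epsilon$ to get the first claim.

*Size of $W$.* The terms $\eta^2\psi_t$ lie in $[0,1]$. By Lemma 7, their conditional means sum to at most $2M\eta\cdot6u/\rho=12du/(\rho\epsilon)$. Now apply (3). ∎

### A.3 Proof of Theorem 1

Since $\sum_i5Ne^{-d_i}\le\delta/2$, the conclusions of Lemmas 8 and 9 hold in all epochs with probability at least $1-\delta/2$. Work on this event. An accepted router then has excess error at most $6\epsilon_i$.

An epoch can be rejected only if $\rho_i<24u_i/\epsilon_i$. The ratio $u_i/\epsilon_i$ never decreases, so induction gives

$$
\rho_i\le48u_i/\epsilon_i=960(1+\beta/\epsilon_i).\tag{7}
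$$

Let $I$ be the first accepted epoch with $6\epsilon_I\le\epsilon$. Every epoch $i\le I$ has $\epsilon_i>\epsilon/12$. Also $n\rho_i/\epsilon_i=2^i$. By (7) and $\beta\le n$, the index $I$ is finite, with $I+1\le C\log(4n/\epsilon)$ and $d_I\le Cd(\epsilon)$.

Epoch $i\le I$ lasts at most $Cd(\epsilon)(\rho_i\kappa+n)/\epsilon_i$ rounds. The terms $\rho_i\kappa/\epsilon_i$ double with $i$, so by (7) they sum to at most $C\kappa(\beta+\epsilon)/\epsilon^2$. For the terms $n/\epsilon_i$ there are three cases.

- Accepted epochs give a geometric sum of at most $24n/\epsilon$.
- Rejected epochs with $\rho_i\ge n$ have $n/\epsilon_i\le\rho_i\kappa/\epsilon_i$.
- At most $\log_2(2n)$ rejected epochs have $\rho_i<n$, and each contributes at most $12n/\epsilon$.

Since $\kappa\le n$, this proves the bound on $T_\epsilon$.

For the last claim, take $\beta=\mathcal E^*$ and let $\epsilon$ be the claimed error bound, with a sufficiently large constant. If $\epsilon>n$, there is nothing to prove. Otherwise $\epsilon\ge1/T$, so $d(\epsilon)\le d(1/T)$ and $T_\epsilon\le T$. Later certificates are smaller, which completes the proof. ∎

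### A.4 Proof of Lemma 2

Lemma 7 gives $G(u)\le S(u)\le\|\pi\|_1$.

For the comparison with $\theta K_\ell$, put $\operatorname{dist}(r)=\mathbb E\|\ell(r,x,\cdot)-\ell(r^*,x,\cdot)\|_1$. DeSalvo et al. (2025, Section 5) prove that $\operatorname{dist}(r)\le K_\ell(\mathcal E(r)+\mathcal E^*)$. They define $\theta$ as the least constant such that, for all $z>0$,

$$\mathbb E\sup_{r:\operatorname{dist}(r)\le z}\|\ell(r,x,\cdot)-\ell(r^*,x,\cdot)\|_\infty\le\theta z.$$

Taking $z=2K_\ell u$ gives $\mathbb E\,p_k(\mathcal R(u),x)\le4\theta K_\ell u$. This proves the first claim.

Now let the loss be $\gamma$-dominating. For $j\ne\hat k$ we have $2\mu_j\ge\mu_j+\mu_{\hat k}\ge\gamma$, so every $m_k\ge\gamma/2$. Let $v,v'$ be the loss vectors at $x$ of two independent draws from $w$. Then

$$
\sum_k\pi_k\Gamma_k\le\frac1\gamma\,\mathbb E\sum_k\pi_k(v_k-v'_k)^2\le\frac{V_\pi(u)}\gamma\Big(1+\frac{\mathbb E\,h(v,v')}u\Big)\le\frac{V_\pi(u)}\gamma\Big(1+\frac{\mu_{\hat k}}u\Big).
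$$

The first inequality, with $\pi=\mathbf 1$, gives $\sum_k\Gamma_k\le V_{\mathbf 1}(1)/\gamma$. If $w$ is supported on $\mathcal R(u)$, then $\mathbb E_x\mu_{\hat k}\le u$ by (5). Hence $G(u)\le2V_\pi(u)/\gamma$. The claim follows because $V_\pi(u)/u$ is non-increasing. ∎

### A.5 Proof of Theorem 3

Keep the event and notation of Section A.3. For $i\le I$ we have $u_i\ge\beta+\epsilon$ and $\mathcal R_i\subseteq\mathcal R(2u_i)$. For $i=0$ the inclusion holds because $\mathcal E\le n$, and for $i\ge1$ because $u_{i-1}\le2u_i$.

The conditional expected payments in epoch $i$ therefore sum to at most

$$
\frac{d_i}{\epsilon_i}S(2u_i)+\frac{2d_i}{\epsilon_i}\big(\rho_iG(u_i)+4S(u_i)\big)\le d_I\,\big(2\rho_i\theta_{\rm var}+10\theta_{\rm rng}\big)\frac{u_i}{\epsilon_i}.
$$

Over all $I+1$ epochs, the terms with $\theta_{\rm rng}$ contribute at most $Cd(\epsilon)\theta_{\rm rng}(1+\beta/\epsilon)\log(4n/\epsilon)$.

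Among epochs sharing a value of $\epsilon_i$, the $\rho_i$ double, so by (7) they sum to at most $96u_i/\epsilon_i$. Summing over the distinct values of $\epsilon_i$ gives

$$\sum_{i\le I}\rho_i\frac{u_i}{\epsilon_i}\le C\Big(\frac{\beta^2}{\epsilon^2}+\log\frac{4n}\epsilon\Big).$$

The logarithmic part is absorbed because $\theta_{\rm var}\le\theta_{\rm rng}$. Each payment lies in $[0,1]$, so (3) with $d=\log(2/\delta)$ converts this estimate into a bound on the actual bill. Bound (2) follows from Lemma 2. ∎

## Appendix B. Proof of Theorem 4

Stop the learner before it exceeds $T$ rounds or a bill of $Q$. It still succeeds with probability at least $1-\delta$. The label $y$ is constant in both constructions.

### B.1 Parts (a) and (b)

Fix $v,v'\in\mathcal V$. Put $\Delta=v-v'$ and $D=\sum_k\pi_k\Delta_k^2$, and let $k_0$ attain $h=h(v,v')$. Suppose that

$$
\epsilon\le\frac{\beta}{192}\sqrt{D/\|\pi\|_1}.\tag{8}
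$$

Define

$$
\omega=\frac14\min\Big\{1,\frac\beta h\Big\},\quad\nu=\frac\beta{48\omega},\quad\xi=\frac{4\epsilon}{\omega D},\quad\phi_k=\nu\pi_k\Big(\frac{\Delta_k^2}D+\frac1{\|\pi\|_1}\Big).
$$

Then $\omega\ge\beta/4$, $\nu\le1/12$ and $\sum_k\phi_k=2\nu$. Condition (8) says that $\xi\le\nu/\sqrt{D\|\pi\|_1}$. By the AM–GM inequality, $\xi\pi_k|\Delta_k|\le\phi_k/2$.

*Inputs and routers.* With probability $1-\omega$, the input is a fixed point. There all routers share a loss vector with a coordinate at most $\beta/4$, and only the corresponding expert is correct. Otherwise $x$ is uniform on $\{\pm1\}^N$. Router $r_j$ then has loss vector $v$ if $x_j=1$ and $v'$ if $x_j=-1$.

*Costs.* Put $\bar a_{k_0}=1-\phi_{k_0}$ and $\bar a_k=\phi_k+3\nu/(n-1)$ for $k\ne k_0$. For $i\in[N]$, the distribution $\mathcal D_i$ has, on the cube,

$$\Pr[a_k=1\mid x]=\bar a_k-x_i\xi\pi_k\Delta_k .$$

For every $k$, the probability that $a_k\ne1_{k=k_0}$ lies in $[\phi_k/2,1/2]$. The displayed marginals sum to at least $(1-3\nu)+3\nu=1$. Lay arcs of these lengths end to end around a circle of length one, and let $a_k$ indicate that a uniform point falls in arc $k$. This gives a joint law with $a\ne0$.

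*Errors.* Under $\mathcal D_i$, the expected loss of $r_j$ on the cube is $\langle\bar a,(v+v')/2\rangle-1_{i=j}\,\xi D/2$. Every router other than $r_i$ thus has excess error $\omega\xi D/2=2\epsilon$. Also $\mathcal E^*\le\beta/4+\omega(h+5\nu)\le\beta$. The learner must therefore identify $i$ with probability at least $1-\delta$.

*Information.* The input law does not depend on $i$, and queries at the fixed point reveal nothing. Recall that $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Between any $\mathcal D_i$ and $\mathcal D_j$, a query to expert $k$ on the cube has divergence zero if $\pi_k\Delta_k=0$, and otherwise at most

$$
\frac{(2\xi\pi_k\Delta_k)^2}{\phi_k/4}\le\frac{16\xi^2D}{\nu}\,\pi_k=\frac{12288\,\epsilon^2}{\omega D\beta}\,\pi_k .
$$

The expected bill on the cube is at most $\min\{Q,\omega T\}$. By the chain rule, the largest divergence $K$ between two transcript laws satisfies

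$$K\le12288\,\epsilon^2\min\{Q,\omega T\}/(\omega D\beta).$$

Fano's inequality gives $K\ge\frac34\log N-\log2$. Data processing gives $K\ge\mathrm{kl}(1-\delta,\delta)\ge\frac13\log(1/\delta)$. Together they imply $K\ge c\log(N/\delta)$, so

$$\min\{Q,\omega T\}\ge c\,\omega D\beta\log(N/\delta)/\epsilon^2 .$$

For (a), choose the pair so that $4\omega D\ge V_\pi(\beta)/2$, which also gives $D\ge V_\pi(\beta)/2$. For (b), use unit prices, under which the bill is at most $T$, and choose the pair so that $D\ge V_{\mathbf 1}(1)/2$. In both cases (8) holds because $192\sqrt2<300$. ∎

### B.2 Part (c)

Let expert 1 be a cheapest expert. Put

$$L=\lfloor1/(4\epsilon)\rfloor,\qquad J=\lfloor\log N/\log(n/\epsilon)\rfloor,\qquad H=L\sum_{j\ge2}\pi_j.$$

Then $J\ge1$, $L\ge\max\{8,1/(8\epsilon)\}$ and $H\ge\max\{8,\|\pi\|_1/(16\epsilon)\}$.

*Construction.* The input is uniform on $J$ blocks of $L$ points each. A *cell* is a pair $(z,j)$ of a point $z$ and an expert $j\ge2$. A router picks one cell $(z,j)$ in each block. It has loss vector $v^{(j)}$ at $z$ and $v^{(1)}$ on the rest of that block. There are $(L(n-1))^J\le N$ routers.

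Independently in each block, hide one cell, choosing $(z,j)$ with probability $\pi_j/H$. Expert 1 is always correct. Expert $j\ge2$ is correct at $z$ exactly when $(z,j)$ is hidden.

The router that picks all hidden cells has error $\zeta+1/L\le\beta$. Each wrong pick adds $(1-\zeta)/(JL)$. Excess error at most $\epsilon$ thus allows at most $J/3$ wrong picks. The learner's expected number of correct picks is therefore at least $\frac34\cdot\frac23J=J/2$.

*Cost of the search.* Call a block *heavy* once more than $H/2$ has been spent in it. At most $2Q/H$ blocks become heavy. Suppose a block is not heavy and its hidden cell has not been found. The cells excluded so far have prior mass at most $1/2$, so each cell $(z,j)$ has posterior probability at most $2\pi_j/H$.

Queries in such blocks therefore find at most $2Q/H$ cells in expectation. A final pick in such a block is correct with probability at most $2/H\le1/4$. Hence $J/2\le4Q/H+J/4$, that is, $Q\ge JH/16$. This is the bound on $Q$. Unit prices give the bound on $T$. ∎

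## Appendix C. Proofs for Comp-Sum Losses

### C.1 Proof of Proposition 5

Let expert 1 be a cheapest expert. Deleting it reduces any $\ell_t$ norm of $\pi$ by a factor of at most two.

(a) At most one $s_k$ exceeds $1/2$, and $1-2^{-\alpha}\ge\alpha/2$. This gives domination.

Put $t=1/(1-\tau)\in(1,\infty]$. Let $v,v'$ correspond to $s,s'$, and let $k$ attain $h=h(v,v')$. Since $1-z^\alpha\ge\alpha(1-z)$, we have $\sum_{j\ne k}(s_j+s'_j)\le2h/\alpha$. By Hölder's inequality and $(2/\alpha)^\tau\le4$,

$$
\sum_{j\ne k}\pi_j(v_j-v'_j)^2\le\sum_{j\ne k}\pi_j(s_j+s'_j)^\tau\le4\|\pi\|_t\,h^\tau .
$$

Coordinate $k$ contributes at most $2h\le2\|\pi\|_th^\tau$. The upper bound follows from $h^\tau\min\{1,u/h\}\le u^\tau$.

For the lower bound with $\tau<1$, take $s=e_1$, $s'_1=1-u$ and $s'_j=u\pi_j^t/\sum_{i\ge2}\pi_i^t$ for $j\ge2$. Then $h\le u$. Since $1+t\tau=t$,

$$\sum_{j\ge2}\pi_j(s'_j)^\tau=u^\tau\Big(\sum_{j\ge2}\pi_j^t\Big)^{1/t}\ge\tfrac12\|\pi\|_t\,u^\tau.$$

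For $\tau=1$, the lower bound follows from (c), since the vertices of the simplex give the zero-one loss vectors. These vertices also give $v^{(j)}$ with $\zeta=0$.

(b) The upper bound is immediate. For the lower bound, take $s_j=e^{-B}$ and $s'_j=e^{-B/2}$ for $j\ge2$, with the remaining mass on expert 1. Both first coordinates are at least $1-u/2$, so $h\le u$. All other losses differ by $1/2$, giving $V_\pi(u)\ge\|\pi\|_1/8$. Permutations of $s$ give $v^{(j)}$ with $\zeta\le2ne^{-B}\le u/4$.

(c) Here $\mathcal V=\{\mathbf 1-e_j:j\in[n]\}$. The vectors indexed by $i\ne j$ have $h=1/2$ and weighted squared distance $\pi_i+\pi_j$. The claims follow. ∎

### C.2 Proof of Proposition 6

Run the first-half update of Select on $\mathcal R$ for $T$ rounds, with $\eta=\lambda/(16n)$. In each round, query a uniform expert $k$ and use $g_t(r)=na_k(\ell(r,x_t,k)-\mu_k)$. Then (4) holds. The conditional mean of $\psi_t$ is $n\Sigma_t$, where $\Sigma_t=\mathbb E\sum_ka_k\sigma_k^2$ is computed under $w_t$.

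The proof of (6) used only (4). Let $d=\log(2N/\delta)$. By (6) and (3), with probability at least $1-\delta$,

$$
\sum_{t\le T}\Big(\mathcal E(w_t)-\frac\lambda4\Sigma_t-\mathcal E^*\Big)\le\frac{3d}\eta.\tag{9}
$$

Let $\bar s_t$ be the average softmax output under $w_t$. We have $e^z\ge1+z+z^2/3$ for $|z|\le1$, and $\log(1+z)\ge3z/4$ on $[0,1/3]$. By concavity of $e^{-\lambda\Psi}$,

$$
\Psi(\bar s_{t,k})\le\mu_k-\frac1\lambda\log\mathbb E_{r\sim w_t}e^{-\lambda(\ell(r,x,k)-\mu_k)}\le\mu_k-\frac\lambda4\sigma_k^2 .
$$

Thus $\bar s_t$ has error at most $\mathcal E(w_t)-\lambda\Sigma_t/4$. Since $\Psi$ is convex, (9) shows that $\frac1T\sum_t\bar s_t$ has excess error at most $3d/(\eta T)=48nd/(\lambda T)$. ∎

## Appendix D. Extensions

**No correct expert.** If $a=0$ can occur, add $1_{a=0}$ to $\mathsf L$. This leaves excess errors unchanged and raises $\mathcal E^*$ by $\Pr[a=0]$. In the upper bounds, the condition $a\ne0$ was used only for (5) and the comparison with $K_\ell$. Both inequalities in (5) remain true with $\langle a,\mu\rangle+1_{a=0}$ in place of $\langle a,\mu\rangle$. In Lemma 8, the added constant joins $\Lambda$. Theorems 1 and 3 therefore hold for every distribution, with this modified loss.

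**Single-stage deferral.** The single-stage surrogate adds the loss of predicting the true label $y$. Treat this term as one more expert, which is always correct and has price zero. Its loss component depends on $y$. The proofs permit this because $y$ is observed before the query. Theorems 1 and 3 then apply with $n+1$ experts.
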